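# An elementary proof of the generalization bound for two-step deep operator networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the generalization error estimate of Lee and Shin for deep operator networks (DeepONets) trained by the two-step method. The original argument imports a least-squares theorem that rests on the matrix Chernoff inequality. We show that a weaker stability property is enough, and that it follows from the inequalities of Markov and Cauchy–Schwarz. The least-squares error is then bounded by treating the test point as one more sensor. The estimate holds under weaker hypotheses, including a sampling condition that is milder by a factor of more than nine. Like the original, the proof holds the trunk network fixed in the expectation over the sensors. For trunk networks trained on those same sensors, we prove the estimate for ReLU and tanh activations and show that it fails for the sine activation.

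## 1. Introduction

Operator learning approximates a map between function spaces from finitely many input-output pairs, each observed at finitely many sensors. A DeepONet [11] does so with a trunk network, which supplies a basis for the outputs, and a branch network, which supplies the coefficients. Its errors have been analyzed in, e.g., [9]. Lee and Shin [10] proposed to train the two networks one after the other, with a QR factorization in between. Their main theorem bounds the generalization error in terms of the width, the number of training inputs, and the numbers of input and output sensors.

The proof in [10] expands the operator in an orthonormal basis adapted to the trunk and invokes the least-squares theorem of Cohen, Davenport, and Leviatan [3]. That theorem carries the probabilistic difficulty. It shows that an empirical Gram matrix is close to the identity by the matrix Chernoff inequality [1, 18], which in turn relies on the Golden–Thompson inequality or Lieb's concavity theorem. Later accounts separate stability from the error estimate [8, section 7.3], but stability for independent samples is still customarily obtained from matrix concentration [4, section 3.2].

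This paper makes two contributions. The first is a proof that uses none of these tools. The usual stability property says that the *mean* of $v^2$ over the sensors controls the $L^2$ norm of every $v$ in the trunk space. We need only that the *sum* of $v^2$ over the sensors controls $v$ at one further point. This weaker property follows from one sweep of the Kaczmarz iteration, and it bounds both the least-squares error and the branch error.

The ingredients have precedents. The expected contraction of a Kaczmarz step is due to Strohmer and Vershynin [17] and was applied to function approximation by Shin and Xiu [16]. The telescoping step in Lemma 3.1 is the device behind the noncommutative union bound [15, 7, 14] and the converse of the detectability lemma [2]. Lemma 3.2 follows the leave-one-out arguments of Forster and Warmuth [6] and of Mourtada, Vaškevičius, and Zhivotovskiy [13]. Their distribution-free bounds have a remainder inversely proportional to the sample size, which is too large for the present purpose. Our contribution is the combination, and every step of it is proved below.

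The second contribution concerns the dependence of the trunk on the sensors. The theorem of [3] applies to a fixed space, so the argument in [10] treats the trunk as fixed. We show that the estimate remains true for ReLU and tanh trunks, the two kinds used in [10], when they depend arbitrarily on the sensors. For general activations this stronger reading is false.

Section 2 describes the setting, and Section 3 proves two lemmas. Section 4 states and proves the main theorem. Section 5 and the appendices examine the scope of the statement and are not needed for its proof.

## 2. Problem Setup and Preliminaries

Let $(\mathcal X,d_{\mathcal X})$ be a metric space of input functions, and let $\omega$ be a Borel probability measure on a compact set $\Omega_y\subset\mathbb R^{d_y}$. The target is an operator $\mathcal G:\mathcal X\to L^2_\omega(\Omega_y)$. We write $\|\cdot\|$ for the $L^2_\omega$ norm, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm.

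An input $f$ is represented by a vector $\boldsymbol f\in\mathbb R^{m_x}$, and $\mathbb R^{m_x}$ carries a weighted Euclidean norm $\|\cdot\|_{w,2}$. The training inputs $f_1,\dots,f_K$ are deterministic, and $u_k=\mathcal G[f_k]$. The output sensors $y_1,\dots,y_m$ are independent samples from $\omega$. Our $m$ is the $m_y$ of [10].

### 2.1. Deep Operator Networks

A DeepONet of width $N$, with $1\le N<m$, consists of a branch network $\boldsymbol c:\mathbb R^{m_x}\to\mathbb R^{N+1}$ and a trunk network
$$\boldsymbol\phi(\cdot;\mu)=(1,\phi_1(\cdot;\mu),\dots,\phi_N(\cdot;\mu))^\top .$$
Here $(\phi_1,\dots,\phi_N)$ is a feed-forward network of fixed architecture, with parameters $\mu$ and an affine output layer.

Let $V_\mu$ be the span of the components of $\boldsymbol\phi(\cdot;\mu)$. The feasible set $\mathrm F$ consists of those $\mu$ for which these components are bounded and linearly independent in $L^2_\omega$. For $\mu\in\mathrm F$ and an orthonormal basis $\boldsymbol\psi=(\psi_0,\dots,\psi_N)^\top$ of $V_\mu$, put
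$$B_\mu=\sup_{y\in\Omega_y}|\boldsymbol\psi(y)|^2=\sup\{v(y)^2:\ y\in\Omega_y,\ v\in V_\mu,\ \|v\|=1\}. \tag{2.1}$$
The second equality is Cauchy–Schwarz. Since $1\in V_\mu$, we have $B_\mu\ge1$.

### 2.2. Two-Step Training

Let $\Phi(\mu)$ be the matrix with rows $\boldsymbol\phi(y_i;\mu)^\top$, and let $U=(u_k(y_i))_{i,k}$.

**Step 1.** Find a minimizer $(\mu^*,A^*)$ of $\|\Phi(\mu)A-U\|_F^2$. Factor $\Phi(\mu^*)=QR$, where $Q^\top Q=I$ and $R$ is square and upper triangular.

**Step 2.** Train the branch network so that $\boldsymbol c(\boldsymbol f_k)$ fits the $k$-th column of $RA^*$.

The trained DeepONet and its truncation at level $M$ are
$$O[\boldsymbol f](y)=\boldsymbol\phi(y;\mu^*)^\top R^{-1}\boldsymbol c(\boldsymbol f),\qquad \widetilde O[\boldsymbol f]=\operatorname{sign}(O[\boldsymbol f])\min\{M,|O[\boldsymbol f]|\}.$$
If $\Phi(\mu^*)$ is rank deficient, $O$ may be defined arbitrarily. All choices are taken to be measurable. When $\Phi(\mu^*)$ has full rank, the values of $O[\boldsymbol f]$ at the sensors form the vector $Q\boldsymbol c(\boldsymbol f)$. Hence
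$$\sum_{i=1}^m\big(O[\boldsymbol f](y_i)-O[\boldsymbol g](y_i)\big)^2=|\boldsymbol c(\boldsymbol f)-\boldsymbol c(\boldsymbol g)|^2. \tag{2.2}$$
We use only that $A^*$ is optimal for the given $\mu^*$, and never that $\mu^*$ itself is optimal.

## 3. Method

Fix $\mu\in\mathrm F$, and write $V=V_\mu$ and $B=B_\mu$.

### 3.1. Stability via a Kaczmarz Sweep

**Lemma 3.1.** *There is an event $S$, determined by $y_1,\dots,y_m$, with $\mathbb P(S^c)\le4(N+1)e^{-m/B}$, on which*
$$v(y)^2\le4\sum_{i=1}^m v(y_i)^2\qquad\text{for all }v\in V,\ y\in\Omega_y. \tag{3.1}$$

*Proof.* Put $z_i=\boldsymbol\psi(y_i)/\sqrt B$. Then $|z_i|\le1$, and $\mathbb E\langle a,z_i\rangle^2=|a|^2/B$ for each $a\in\mathbb R^{N+1}$. Let
$$P=(I-z_mz_m^\top)\cdots(I-z_1z_1^\top).$$
Thus $Pa=a_m$, where $a_0=a$, $t_i=\langle a_{i-1},z_i\rangle$, and $a_i=a_{i-1}-t_iz_i$. Expanding the square gives
$$|a_i|^2\le|a_{i-1}|^2-t_i^2. \tag{3.2}$$

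We first average (3.2). For fixed $a$, the vector $z_i$ is independent of $a_{i-1}$, so $\mathbb E|a_i|^2\le(1-1/B)\,\mathbb E|a_{i-1}|^2$. Iterating, and summing over the coordinate vectors $a$, we get $\mathbb E\|P\|_F^2\le(N+1)e^{-m/B}$. By Markov's inequality, $S=\{\|P\|_F\le1/2\}$ has the stated probability.

We next sum (3.2) over $i$, which gives $\sum_it_i^2\le|a|^2$. On $S$, every $a$ therefore satisfies
$$\tfrac12|a|^2\le\langle a,a-Pa\rangle=\sum_{i=1}^m t_i\langle a,z_i\rangle\le|a|\Big(\sum_{i=1}^m\langle a,z_i\rangle^2\Big)^{1/2}.$$
For $v=\langle a,\boldsymbol\psi\rangle$ this yields $v(y)^2\le B|a|^2\le4B\sum_i\langle a,z_i\rangle^2=4\sum_iv(y_i)^2$. ∎

### 3.2. Least-Squares Error via One More Sensor

**Lemma 3.2.** *Let $u\in L^2_\omega$, and let $p$ minimize $\sum_{i=1}^m(u-v)(y_i)^2$ over $v\in V$. Then*
$$\mathbb E\big[\mathbf 1_S\|u-p\|^2\big]\le25\min_{v\in V}\|u-v\|^2 .$$

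*Proof.* Draw $y_0$ from $\omega$ independently of the sensors. Let $q\in V$ be a least-squares fit to $u$ at $y_0,\dots,y_m$. The residuals $e_i=(u-q)(y_i)$ are uniquely determined, and permuting the points permutes them. They therefore have a common distribution. For each fixed $v\in V$,
$$\mathbb E e_0^2=\frac1{m+1}\,\mathbb E\sum_{i=0}^me_i^2\le\frac1{m+1}\,\mathbb E\sum_{i=0}^m(u-v)(y_i)^2=\|u-v\|^2. \tag{3.3}$$

Let $h=q-p\in V$. The normal equations for $p$ and $q$ give
$$\sum_{i=1}^m(u-p)(y_i)\,h(y_i)=0,\qquad\sum_{i=1}^m(u-q)(y_i)\,h(y_i)=-e_0h(y_0).$$
Subtracting, we find $\sum_{i=1}^mh(y_i)^2=e_0h(y_0)$. On $S$, (3.1) then gives $h(y_0)^2\le4e_0h(y_0)$, so $|h(y_0)|\le4|e_0|$ and
$$|(u-p)(y_0)|=|e_0+h(y_0)|\le5|e_0|.$$
Since $y_0$ is independent of $p$ and $S$, we have $\mathbb E[\mathbf 1_S\|u-p\|^2]=\mathbb E[\mathbf 1_S(u-p)(y_0)^2]\le25\,\mathbb Ee_0^2$. Now apply (3.3). ∎

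## 4. Generalization Error Analysis

The generalization error at $f$ and the approximation error of the trunk space are
$$\mathcal E_{\rm gen}(f)=\|\mathcal G[f]-\widetilde O[\boldsymbol f]\|,\qquad\varepsilon_\mu=\sup_{f\in\mathcal X}\min_{v\in V_\mu}\|\mathcal G[f]-v\|.$$
We list four assumptions and compare each with its counterpart in [10, section 4].

**Assumption 4.1 (Operators).** The operator $\mathcal G$ is $L_{\mathcal G}$-Lipschitz, and $|\mathcal G[f]|\le M$ holds $\omega$-almost everywhere for each $f\in\mathcal X$.

The operators in [10] obey the same bound. Their coefficients in an orthonormal basis are $L_j$-Lipschitz with $\sum_jL_j^2<\infty$, so they are Lipschitz by Parseval's identity.

**Assumption 4.2 (Input Functions and Sensors).** There are $\alpha,s>0$ such that, for all $f,g\in\mathcal X$,
$$\|\boldsymbol f-\boldsymbol g\|_{w,2}\lesssim d_{\mathcal X}(f,g)+m_x^{-\alpha},\qquad\min_kd_{\mathcal X}(f,f_k)\lesssim K^{-s}+m_x^{-\alpha},$$
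with constants depending only on $(\mathcal X,d_{\mathcal X})$.

This assumption is unchanged from [10].

**Assumption 4.3 (Trunk Networks and Sensors).** The parameter $\mu^*\in\mathrm F$ does not depend on the draw of the sensors, and for some $r_t>0$,
$$B_{\mu^*}\le\frac1{1+r_t}\,\frac m{\log m}.$$

The sampling condition in [10] is stronger, being uniform over $\mathrm F$ and having a smaller constant:
$$\sup_{\mu\in\mathrm F}B_\mu\le\frac{c_0}{1+r_t}\,\frac m{\log m},\qquad c_0=\frac{3\log(3/2)-1}2\approx0.108. \tag{4.1}$$

**Assumption 4.4 (Branch Networks).** There is a constant $\Lambda$ such that, whenever $\Phi(\mu^*)$ has full rank, Step 2 attains zero loss and
$$|\boldsymbol c(\boldsymbol f)-\boldsymbol c(\boldsymbol g)|\le\Lambda\|\boldsymbol f-\boldsymbol g\|_{w,2}\qquad\text{for all }f,g\in\mathcal X.$$

In [10], the branch is a zero-loss network $\sum_\ell\gamma_\ell\,\sigma(\langle w_\ell,\boldsymbol f\rangle+\beta_\ell)$, where $\sigma$ is $L_\sigma$-Lipschitz and $\sum_\ell|\gamma_\ell|\,\|w_\ell\|_*\le\overline L_c$. With $\|\cdot\|_*$ the dual of $\|\cdot\|_{w,2}$ (see Remark 4.6), the triangle inequality gives $\Lambda=L_\sigma\overline L_c$.

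**Theorem 4.5.** *Under Assumptions 4.1–4.4, every $f\in\mathcal X$ satisfies*
$$\mathbb E\big[\mathcal E_{\rm gen}^2(f)\big]\lesssim\varepsilon_{\mu^*}^2+K^{-2s}+m_x^{-2\alpha}+m^{-r_t}. \tag{4.2}$$
*The hidden constant depends only on $M$, $L_{\mathcal G}$, $\Lambda$, and $(\mathcal X,d_{\mathcal X})$. In particular, if $\varepsilon_{\mu^*}\le N^{-r_{\mathcal G,\mathcal X,\mu^*}}$ with $r_{\mathcal G,\mathcal X,\mu^*}>0$, then the estimate of Lee and Shin holds:*
$$\mathbb E\big[\mathcal E_{\rm gen}^2(f)\big]\lesssim\Big(1+\frac{4c_0}{(1+r_t)\log m}\Big)N^{-r_{\mathcal G,\mathcal X,\mu^*}}+K^{-s}+m_x^{-\alpha}+m^{-r_t}. \tag{4.3}$$

*Proof.* Let $S$ be the event of Lemma 3.1 for $V_{\mu^*}$. By Assumption 4.3 and $N+1\le m$, we have $\mathbb P(S^c)\le4m^{-r_t}$. Since $\mathcal E_{\rm gen}(f)\le2M$ always, $S^c$ contributes at most $16M^2m^{-r_t}$ to the expectation.

On $S$, (3.1) shows that no nonzero member of $V_{\mu^*}$ vanishes at all the sensors, so $\Phi(\mu^*)$ has full rank. Let $f_k$ be a training input nearest to $f$. Truncation cannot increase the error, and thus
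$$\mathcal E_{\rm gen}(f)\le\|\mathcal G[f]-u_k\|+\|u_k-O[\boldsymbol f_k]\|+\|O[\boldsymbol f_k]-O[\boldsymbol f]\|.$$
The first term is at most $L_{\mathcal G}d_{\mathcal X}(f,f_k)$. The third is at most $2\Lambda\|\boldsymbol f-\boldsymbol f_k\|_{w,2}$, by (3.1), (2.2), and Assumption 4.4. Since Step 2 has zero loss, $O[\boldsymbol f_k]=\boldsymbol\phi(\cdot;\mu^*)^\top A^*_k$, where $A^*_k$ is the $k$-th column of $A^*$. This is the least-squares fit to $u_k$, so Lemma 3.2 applies to the second term. Minkowski's inequality now gives
$$\mathbb E\big[\mathcal E_{\rm gen}^2(f)\big]\le\Big(L_{\mathcal G}d_{\mathcal X}(f,f_k)+5\varepsilon_{\mu^*}+2\Lambda\|\boldsymbol f-\boldsymbol f_k\|_{w,2}\Big)^2+16M^2m^{-r_t}.$$
Assumption 4.2 turns this into (4.2). Each term of (4.2) is at most the corresponding term of (4.3). ∎

**Remark 4.6 (The printed statement).** We have corrected two misprints in [10] and made three conventions of its proof explicit.

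1. The truncation is printed with $\max$ in place of $\min$.
2. The bound is printed with $K^{-\alpha}+m_x^{-s}$, although the hypotheses attach $s$ to $K$ and $\alpha$ to $m_x$.
3. The rate $r_{\mathcal G,\mathcal X,\mu^*}$ is not defined separately. The proof applies the decay hypothesis to an orthonormal basis that begins with a basis of $V_{\mu^*}$. This is the condition on $\varepsilon_{\mu^*}$ above.
4. The inner weights $w_\ell$ are printed with the Euclidean norm, but the proof uses $L_\sigma\overline L_c$ as a Lipschitz constant for $\|\cdot\|_{w,2}$. This calls for the dual norm. The two agree for unit weights.
5. The parameter $\mu^*$ appears outside the expectation, and the proof applies a theorem about a fixed space to $V_{\mu^*}$. Thus $\mu^*$ is treated as fixed.

Section 5 shows that the estimate can fail if item 2, 4, or 5 is read otherwise.

**Remark 4.7.** The proof in [10] regards the branch outputs as coefficients in an $L^2_\omega$-orthonormal basis of $V_{\mu^*}$, rather than in the QR basis. Our proof covers that normalization too, since the third term then equals $|\boldsymbol c(\boldsymbol f_k)-\boldsymbol c(\boldsymbol f)|$.

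## 5. Examples and Sensor-Dependent Trunk Networks

### 5.1. The Zero Operator

Let $\omega$ be Lebesgue measure on $[0,1]$. Let $\mathcal X$ consist of the constant functions with values in $[0,1]$, with $d_{\mathcal X}(f,g)=|f-g|$. Put
$$\boldsymbol f=(f,\dots,f),\qquad\|\cdot\|_{w,2}=m_x^{-1/2}|\cdot|,\qquad f_k=k/K,\qquad\mathcal G=0,\qquad M=1.$$
Assumptions 4.1 and 4.2 hold with $s=1$ and any $\alpha$. Moreover, $\varepsilon_\mu=0$, and $(\mu,0)$ is optimal in Step 1 for every $\mu$. For any $\gamma\in\mathbb R^{N+1}$, the one-neuron branch
$$\boldsymbol c(\boldsymbol f)=\gamma\sin(\pi Kf) \tag{5.1}$$
has zero loss. Its inner weight vector has Euclidean norm $\pi K/\sqrt{m_x}$ and dual norm $\pi K$. We test at $f=1/(2K)$, where $\boldsymbol c(\boldsymbol f)=\gamma$.

**Example 5.1.** Fix a feasible trunk, let $m$ be large, and take $\gamma=(a,0,\dots,0)^\top$. The first column of $\Phi$ consists of ones, so $O[\boldsymbol f]=\pm a/\sqrt m$ on $S$.

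- For $a=1/K$, $K=m$, $m_x=m^4$, and $\alpha=r_t=4$, the squared error on $S$ is $m^{-3}$. Yet $\Lambda=\pi$, the approximation error is zero, and $K^{-\alpha}+m_x^{-s}+m^{-r_t}=3m^{-4}$. Hence the printed exponents must be interchanged.
- For $a=\sqrt m$ and $m_x=K^2m$, the Euclidean version of $\overline L_c$ equals $\pi$, while the error on $S$ equals $1$. Hence the Euclidean norm cannot replace the dual norm.

### 5.2. Training the Trunk on the Same Sensors

By conditioning, Theorem 4.5 covers a trunk trained on an independent sample, with $A^*$ then fitted on $y_1,\dots,y_m$. If one sample serves both purposes, the outcome depends on the activation function.

**Theorem 5.2.** *Let the trunk activation be ReLU or $\tanh$, and let the last hidden layer have at least three neurons. Suppose that Assumptions 4.1, 4.2, and 4.4 and condition (4.1) hold. Then, for any measurable choice $\mu^*=\mu^*(y_1,\dots,y_m)\in\mathrm F$, estimate (4.2) holds with $\mathbb E[\varepsilon_{\mu^*}^2]$ in place of $\varepsilon_{\mu^*}^2$.*

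*Proof.* See Appendix A. ∎

The requirement of three neurons is automatic when $N\ge3$. The proof also shows that, for these networks, the uniform condition (4.1) forces $\omega$ to have finite support. Assumption 4.3 imposes no such restriction.

**Theorem 5.3.** *In the setting of Section 5.1, let the trunk have architecture $(1,N,N)$ and activation $\sin$. For any $N$ and $r_t$, condition (4.1) holds for all large $m$. Nevertheless, for all $K$, $m_x$, and $m>N$, one can measurably choose a Step 1 minimizer $\mu^*\in\mathrm F$ and a branch satisfying Assumption 4.4 with $\Lambda=\pi$ such that, almost surely, $\Phi(\mu^*)$ has full rank and*
$$\mathcal E_{\rm gen}^2\big(1/(2K)\big)\ge1/4 .$$

*Proof.* See Appendix B. ∎

Since $\varepsilon_{\mu^*}=0$ and $N,K,m_x,m$ may all be arbitrarily large, no estimate of the form (4.3) holds for sensor-dependent trunks with general activations.

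## 6. Conclusions

The generalization estimate for two-step DeepONets follows from the single inequality (3.1). One Kaczmarz sweep proves that inequality, one additional sensor converts it into a least-squares bound, and the QR factorization converts it into a bound on the branch error. No matrix concentration or spectral expansion is needed. Lemma 3.2 has the constant $25$ where [3] obtains $1+o(1)$, which does not affect an estimate stated up to constants. When the trunk depends on the sensors, the estimate holds for ReLU and tanh networks under the original sampling condition, but not for every activation.

## Appendix A. Proof of Theorem 5.2

Let $B=\sup_{\mu\in\mathrm F}B_\mu$ and $Z=\operatorname{supp}\omega$. Continuous functions that agree $\omega$-almost everywhere agree on $Z$. Since $\mathrm F$ is nonempty, $Z$ has at least $N+1$ points, and the last hidden layer has at least $\max\{N,3\}$ neurons.

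*Every point of $Z$ has mass at least $1/B$.* Fix $z\in Z$ and distinct points $\zeta_0,\dots,\zeta_N\in Z$. By Fubini's theorem, almost every $\xi\in\mathbb R^{d_y}$ satisfies
$$\omega\{y:\langle\xi,y\rangle=\langle\xi,z\rangle\}=\omega(\{z\}).$$
Choose such a $\xi$ for which the numbers $\langle\xi,\zeta_i\rangle$ are distinct.

Pass $\langle\xi,y\rangle$ through one neuron in each hidden layer before the last. For ReLU, use biases that keep these neurons active on the compact set $\Omega_y$. The result $t(y)$ is a continuous, strictly increasing function of $\langle\xi,y\rangle$. The neurons of the last hidden layer can then be any members of
$$D=\{\sigma(at+b):a,b\in\mathbb R\}.$$

Define
$$\eta(x)=\begin{cases}\sigma(x+1)-2\sigma(x)+\sigma(x-1)&\text{for ReLU},\\[2pt] \big(\sigma(x+1)-\sigma(x-1)\big)/\big(2\sigma(1)\big)&\text{for }\tanh.\end{cases}$$
This function is bounded, equals $1$ at $0$, and vanishes at infinity. Hence $g_{j,\zeta}=\eta\big(j(t-t(\zeta))\big)$ is a combination of at most three members of $D$, and it converges boundedly to the indicator of $\{t=t(\zeta)\}$ as $j\to\infty$. In particular, the matrix $(g_{j,\zeta_i}(\zeta_l))_{i,l}$ tends to the identity. So $D$ spans at least $N+1$ dimensions in $L^2_\omega$.

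Among the neurons forming $g_{j,z}$, keep a maximal subset that, together with $1$, is linearly independent in $L^2_\omega$. Add members of $D$, preserving independence, until there are at least $N$ neurons. This uses at most $\max\{N,3\}$ neurons. Together with $1$, they span a subspace of $L^2_\omega$ that contains $g_{j,z}$ and has dimension at least $N+1$. The affine output layer can select an $(N+1)$-dimensional subspace containing $1$ and $g_{j,z}$.

Thus $g_{j,z}$ agrees on $Z$ with a member of some $V_\mu$ with $\mu\in\mathrm F$. By (2.1) and dominated convergence,
$$1=g_{j,z}(z)^2\le B\|g_{j,z}\|^2\longrightarrow B\,\omega(\{z\}).$$
This proves the claim. It follows that $Z$ has at most $B\le m$ points.

*The estimate.* The scalar Chernoff bounds [12, Theorems 4.4 and 4.5] state that a binomial variable $X$ with mean $\lambda$ satisfies
$$\mathbb P(X\ge3\lambda/2)\le e^{-c_0\lambda},\qquad\mathbb P(X\le\lambda/2)\le e^{-\lambda/8}\le e^{-c_0\lambda}.$$
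The number of sensors at a given point of $Z$ is binomial with mean at least $m/B\ge c_0^{-1}(1+r_t)\log m$. Take a union bound over $Z$. Outside an event of probability at most $2m^{-r_t}$, every function $g$ on $Z$ satisfies
$$\tfrac12\|g\|^2\le\frac1m\sum_{i=1}^mg(y_i)^2\le\tfrac32\|g\|^2. \tag{A.1}$$

When (A.1) holds, $\Phi(\mu^*)$ has full rank, however $\mu^*\in\mathrm F$ was chosen. For every $v\in V_{\mu^*}$, the least-squares property gives
$$\|u_k-O[\boldsymbol f_k]\|^2\le\frac2m\sum_{i=1}^m(u_k-v)(y_i)^2\le3\|u_k-v\|^2.$$
Also, (A.1), (2.2), and $m\ge2$ give $\|O[\boldsymbol f_k]-O[\boldsymbol f]\|\le\Lambda\|\boldsymbol f-\boldsymbol f_k\|_{w,2}$. Therefore
$$\mathcal E_{\rm gen}(f)\le L_{\mathcal G}d_{\mathcal X}(f,f_k)+\sqrt3\,\varepsilon_{\mu^*}+\Lambda\|\boldsymbol f-\boldsymbol f_k\|_{w,2}.$$
The exceptional event contributes at most $8M^2m^{-r_t}$ to the expected squared error. Choosing $f_k$ nearest to $f$ and applying Assumption 4.2 finishes the proof. ∎

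## Appendix B. Proof of Theorem 5.3

*The sampling condition.* We prove a crude form of the classical Turán-type inequality for exponential sums. Every $v\in V_\mu$ has the form $v(y)=\sum_{j=1}^n b_je^{\mathrm i\nu_jy}$, with $n=2N+1$ and real $\nu_j$. If $\tau_h$ denotes translation by $h$, then $\prod_j(\tau_h-e^{\mathrm i\nu_jh})v=0$. Expanding the product gives
$$|v(y)|\le\sum_{l=1}^n\binom nl|v(y+lh)|.$$
Average over $h\in(0,\frac1{2n})$ if $y\le\frac12$, and over $h\in(-\frac1{2n},0)$ otherwise. All points $y+lh$ stay in $[0,1]$, and we obtain
$$|v(y)|\le2n\,2^n\int_0^1|v|\le2n\,2^n\|v\|.$$
By (2.1), $\sup_{\mu\in\mathrm F}B_\mu\le4n^24^n$. Hence (4.1) holds for all large $m$.

*The trained network.* We use the familiar aliasing of high frequencies; compare [5, section 4]. Almost surely, $y_1,\dots,y_m$ are linearly independent over $\mathbb Q$. Kronecker's theorem then says that $\{(\lambda y_i)_{i=1}^m:\lambda>1\}$ is dense modulo $2\pi$. So the vectors $(\sin\lambda y_i)_{i=1}^m$, $\lambda>1$, are dense in $[-1,1]^m$.

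Take $\phi_j(y)=\sin(\lambda_jy)$. Since $m>N$, there is a nonempty open set of $(\lambda_1,\dots,\lambda_N)\in(1,\infty)^N$ for which $\Phi$ has full rank and its last column has norm $\delta<1/K$. Choose the first rational point of this set in a fixed enumeration. This defines $\mu^*$ measurably. Full rank and continuity imply $\mu^*\in\mathrm F$, and $(\mu^*,0)$ has zero loss in Step 1.

Let $e$ be the last coordinate vector of $\mathbb R^{N+1}$, so that $|Re|=|\Phi e|=\delta>0$. Use the branch (5.1) with $\gamma=Re/(K\delta)$. Then $|\gamma|=1/K$, and Assumption 4.4 holds with $\Lambda=\pi$. At $f=1/(2K)$,
$$O[\boldsymbol f](y)=\boldsymbol\phi(y;\mu^*)^\top R^{-1}\gamma=\frac{\sin(\lambda_Ny)}{K\delta}.$$
Since $K\delta<1$ and $M=1$, we have $|\widetilde O[\boldsymbol f](y)|\ge|\sin(\lambda_Ny)|$. Consequently,
$$\mathcal E_{\rm gen}^2(f)\ge\int_0^1\sin^2(\lambda_Ny)\,dy=\frac12-\frac{\sin2\lambda_N}{4\lambda_N}\ge\frac14.\qquad∎$$
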